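\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{ass}{Assumption}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{\sc A short proof of the oracle inequalities for Meyer wavelet deconvolution and density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bigot (2009) proved oracle inequalities, in density estimation and in ordinary smooth deconvolution, for hard thresholding of Meyer wavelet coefficients at levels built from estimated variances. We give a short elementary proof for the same estimator, the same range of the tuning constant and the same remainder term. It rests on the fact that the error of hard thresholding is dominated by a Lipschitz function of the threshold. The randomness of the threshold is then handled by computing one variance. No model selection inequality, no Rosenthal inequality and no tail bound for the estimated variances is needed. The proof also shows that the decay assumption on the noise density and the correction terms in the thresholds can be dropped. Rates of convergence over Besov balls are deduced.
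\end{abstract}

\section{Introduction}

Suppose that a probability density $f$ is to be recovered from observations
\begin{equation}\label{eq:model}
Y_i=X_i+\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the $X_i$ are independent and identically distributed (iid) with density $f$, and the $\epsilon_i$ are iid errors of known law, independent of the $X_i$. This is density deconvolution, and direct density estimation is the case $\epsilon_i=0$. A standard method is to estimate the wavelet coefficients of $f$ and to discard those that fall below a threshold. See \citet{DJKP} for the direct problem, and \citet{PV}, \citet{FK} and \citet{JKPR} for deconvolution with Meyer wavelets.

The variance of an empirical coefficient depends on $f$, so it is natural to estimate it and to use a random threshold, as in \citet{JL}. For such a procedure, \citet[Theorems 3.1 and 3.2]{B} obtained oracle inequalities in the sense of \citet{DJ}, with an explicit and small lower limit on the constant in the threshold. His proof follows the method of \citet{RR}. Thresholding is written as a penalized model selection rule. Bernstein's inequality is applied to the coefficients, then to the estimated variances, and the second bound is inverted. The loss on the exceptional events is controlled by Rosenthal's inequality and by H\"older's inequality with an exponent close to one. Related results were obtained by \citet{K} and \citet{RRT}, and by \citet{GL}, who work one coefficient at a time and combine Bernstein's inequality with its empirical version. To our knowledge, all these proofs require an exponential bound on the probability that the variance is underestimated.

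The contribution of this paper is a proof of Bigot's inequalities that needs no such bound and has no exceptional event. If $\hat\beta$ estimates $\beta$, then for any two thresholds $\tau,t\ge0$ and any $0<\theta<1$,
\begin{equation}\label{eq:key}
(1-\theta)\,\bigl|\hat\beta\,\one_{\{|\hat\beta|\ge\tau\}}-\beta\bigr|
\le \min(|\beta|,t)+\bigl(|\hat\beta-\beta|-\theta t\bigr)_+ +|\tau-t| .
\end{equation}
We take for $\tau$ the random threshold and for $t$ its deterministic counterpart. The first term on the right is the oracle term. The second involves no estimated variance and is bounded by one Laplace transform. The third is bounded by a variance computation, and its mean square is of the size already allowed by Bigot's remainder.

Several ingredients are classical. Deterministic bounds on the error of thresholding go back at least to \citet{DeJ}, and the first step in our proof of \eqref{eq:key} is used for random thresholds by \citet{ABDJ}. Lipschitz dependence on the threshold is a hypothesis in \citet{JZ}, whose class of rules excludes hard thresholding. The Laplace transform computation is the usual one behind Bernstein's inequality, see \citet{Ma}. What we add is the combination of the Lipschitz majorant \eqref{eq:key} with a mean square bound on $\tau-t$. Apart from the basic properties of the Meyer basis, everything is proved below.

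Section~\ref{sec:wav} defines the estimator and Section~\ref{sec:oracle} states the oracle inequalities. Section~\ref{sec:rates} gives the resulting rates of convergence. The proofs are in the Appendix, where the oracle inequalities occupy Sections~\ref{app:lemmas} and~\ref{app:oracle}.

\section{Density estimation with Meyer wavelets}\label{sec:wav}

Throughout, $f$ is a bounded density supported in $[0,1]$, $n\ge3$, and $L=\log n>1$. The norm of $L^2([0,1])$ is written $\|\cdot\|$, and $\|U\|_2=(\EE U^2)^{1/2}$ for a random variable $U$. At level $j$, the index $k$ runs over $0,\dots,2^j-1$.

\subsection{The periodized Meyer basis}

Let $\phi_{j,k}$ and $\psi_{j,k}$ be the periodized Meyer scaling functions and wavelets, and put $\psi^{j,k}_\ell=\int_0^1\psi_{j,k}(u)e^{-2\pi i\ell u}du$. We use the following facts, see \citet{Me} and \citet{JKPR}. For each $j_0\ge0$, the $\phi_{j_0,k}$ and the $\psi_{j,k}$ with $j\ge j_0$ form an orthonormal basis of $L^2([0,1])$, and $\phi_{0,0}=1$. The functions $\phi_{j,k}$ and $\psi_{j,k}$ are real trigonometric polynomials with frequencies $|\ell|<2^{j+1}$. The modulus $|\psi^{j,k}_\ell|$ does not depend on $k$, and it vanishes for $|\ell|<2^j/3$. The coefficients of $f$ are $c_{j_0,k}=\langle f,\phi_{j_0,k}\rangle$ and $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$.

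\subsection{The empirical coefficients}

Put $h_\ell=\EE e^{-2\pi i\ell\epsilon_1}$. We make one assumption on the noise.

\begin{ass}\label{ass}
There are $\nu\ge0$ and $C_{\min}>0$ such that $|h_\ell|\ge C_{\min}|\ell|^{-\nu}$ for every integer $\ell\ne0$.
\end{ass}

In the direct case $h_\ell=1$, and this holds with $\nu=0$ and $C_{\min}=1$. Define
\[
\tilde\psi_{j,k}(u)=\sum_\ell\frac{\overline{\psi^{j,k}_\ell}}{h_\ell}\,e^{-2\pi i\ell u},\qquad
\eta_j=\sum_\ell\frac{|\psi^{j,k}_\ell|}{|h_\ell|},\qquad
\hat\beta_{j,k}=\frac1n\sum_{m=1}^n\tilde\psi_{j,k}(Y_m).
\]
The function $\tilde\psi_{j,k}$ is $1$-periodic and bounded by $\eta_j$. It is real, because the terms of indices $\ell$ and $-\ell$ are conjugate. Independence gives $\EE[\tilde\psi_{j,k}(Y_1)\mid X_1]=\psi_{j,k}(X_1)$, so $\EE\hat\beta_{j,k}=\beta_{j,k}$. The unbiased estimator $\hat c_{j_0,k}$ is built in the same way from $\phi_{j_0,k}$. Finally, let
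\[
\sigma^2_{j,k}=\Var(\hat\beta_{j,k}),\qquad
\hat V_{j,k}=\frac1{n^2}\sum_{m=1}^n\tilde\psi_{j,k}(Y_m)^2,\qquad
V_{j,k}=\EE\hat V_{j,k}=\sigma_{j,k}^2+\frac{\beta_{j,k}^2}{n}.
\]

\subsection{Thresholding of the empirical coefficients}

Fix $\alpha\ge0$ and $0<\eta\le1/2$. Let $j_0$ and $j_1$ be the integers with
\[
2^{j_0-1}\le L<2^{j_0},\qquad 2^{j_1-1}\le n^{\eta/(\nu+1)}L^\alpha<2^{j_1},
\]
and suppose that $j_1\ge j_0$. The estimator of \citet{B} is
\[
\hat f_n=\sum_k\hat c_{j_0,k}\,\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\one_{\{|\hat\beta_{j,k}|\ge\tau_{j,k}\}}\,\psi_{j,k},
\]
where, for a tuning constant $\delta>0$ and $\kappa=4/3+\sqrt{5/3}$,
\begin{equation}\label{eq:thr}
\tau_{j,k}=\sqrt{2\delta L\Biggl(\hat V_{j,k}+\sqrt{2\delta L\hat V_{j,k}\frac{\eta_j^2}{n^2}}+\delta L\kappa\frac{\eta_j^2}{n^2}\Biggr)}+\frac{\delta L}{3n}\eta_j .
\end{equation}

\section{Oracle inequalities}\label{sec:oracle}

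The risk of $\hat f_n$ is compared with
\[
R_n(f)=\sum_k\Var(\hat c_{j_0,k})+\sum_{j=j_0}^{j_1}\sum_k\min\bigl(\beta_{j,k}^2,L\sigma_{j,k}^2\bigr)+\sum_{j>j_1}\sum_k\beta_{j,k}^2 .
\]
Without the factor $L$, this is the risk of the oracle that keeps $\hat\beta_{j,k}$ exactly when $j\le j_1$ and $\beta_{j,k}^2\ge\sigma_{j,k}^2$.

\subsection{The case of direct density estimation}

\begin{theo}\label{th:direct}
Let $\epsilon_i=0$, $\nu=0$ and $\delta>\eta$. Then
$\EE\|\hat f_n-f\|^2\le C_1(\delta)R_n(f)+C_2(\delta)\Gamma_{n,1}$, where
\[
\Gamma_{n,1}=\frac Ln\sum_{j=j_0}^{j_1}\sum_k\beta_{j,k}^2+\max(\|f\|_\infty,1)\frac{L^{2\alpha}}{n}+\frac{L^{2+2\alpha}}{n^{2(1-\eta)}}
\]
and the constants $C_1(\delta)$, $C_2(\delta)$ depend neither on $n$ nor on $f$.
\end{theo}

This is a special case of the next theorem, which also gives the constants.

\subsection{The case of density deconvolution}

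\begin{theo}\label{th:dec}
Let Assumption~\ref{ass} hold, and let $\delta>\delta_0:=\eta\bigl(1+\frac{\nu}{\nu+1}\bigr)$. Then
\[
\EE\|\hat f_n-f\|^2\le C_3(\delta)R_n(f)+C_4(\delta)\Gamma_{n,2},
\]
where
\[
\Gamma_{n,2}=\frac Ln\sum_{j=j_0}^{j_1}\sum_k\beta_{j,k}^2+\max(\|f\|_\infty,1)\,L^\alpha\,\frac{L^{\alpha(2\nu+1)}}{n}+\frac{L^{2+2\alpha+2\alpha\nu}}{n^{2(1-\eta)}} .
\]
With $\theta=\sqrt{\delta_0/\delta}$ and a constant $C$ depending only on $\eta$, $\nu$ and $C_{\min}$, one can take
\[
C_3(\delta)=\frac{6\max(\delta,1)}{(1-\theta)^2},\qquad C_4(\delta)=\frac{C(1+\delta)^2}{(1-\theta)^2}.
\]
\end{theo}

These are the inequalities of \citet[Theorems 3.1 and 3.2]{B}, whose factor $\max(L^\alpha,1)$ equals $L^\alpha$. As there, the constants tend to infinity when $\delta\downarrow\delta_0$. Our hypotheses are weaker, since we need no upper bound on $|h_\ell|$ and no polynomially decaying density for the noise.

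The only property of \eqref{eq:thr} used in the proof is
\[
0\le\tau_{j,k}-\sqrt{2\delta L\hat V_{j,k}}\le 3\delta L\eta_j/n .
\]
Both theorems therefore hold also for the plain thresholds $(2\delta L\hat V_{j,k})^{1/2}$. The method pays a term of order $(L\eta_j/n)^2$ for every coefficient. This is what $\Gamma_{n,2}$ allows, but it would not be enough for the results of \citet{RR} and \citet{RRT} on the whole real line, where infinitely many coefficients are thresholded.

\section{Asymptotic properties}\label{sec:rates}

Let $1\le p,q\le2$ and $s>1/2+1/p$, so that $s^*:=s+1/2-1/p>1$. Put
\[
a_j=2^{js^*}\Bigl(\sum_k|\beta_{j,k}|^p\Bigr)^{1/p},\qquad \gamma=\nu(2-p)-ps^*,\qquad \rho=\frac Ln .
\]
Let $D^s_{p,q}(A)$ be the set of densities on $[0,1]$ with $1+(\sum_{j\ge0}a_j^q)^{1/q}\le A$. These are the densities in a Besov ball, the coarse level in the norm being fixed at $0$.

\begin{theo}\label{th:rates}
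In the setting of Theorem~\ref{th:dec}, take $\eta=1/2$ and $\alpha=0$. As $n\to\infty$,
\[
\sup_{f\in D^s_{p,q}(A)}\EE\|\hat f_n-f\|^2=
\begin{cases}
O\bigl(\rho^{2s/(2s+2\nu+1)}\bigr)&\text{if }\gamma<0,\\
O\bigl(\rho^{s^*/(s^*+\nu)}\bigr)&\text{if }\gamma>0,\\
O\bigl(\rho^{s^*/(s^*+\nu)}L^{(1-p/q)_+}\bigr)&\text{if }\gamma=0.
\end{cases}
\]
If $\gamma=0$, $q>p$, $A>1$ and $|h_\ell|\le C_{\max}|\ell|^{-\nu}$ for some $C_{\max}$ and all $\ell\neq0$, then the last order is exact.
\end{theo}

In the direct case $\gamma<0$, and the rate is $\rho^{2s/(2s+1)}$. The rates agree with \citet[Theorems 4.1 and 4.2]{B} except when $\gamma=0$ and $q>p$. In that case the factor $L^{1-p/q}$ is missing from his statement, and our last assertion shows that it cannot be omitted. Such a factor is familiar at the boundary between the dense and sparse regimes, see \citet{DJKP} and \citet{PS}. This point has no bearing on the oracle inequalities.

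\appendix
\section{Appendix}

\subsection{Technical lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:det}
Inequality \eqref{eq:key} holds for all real $\beta,\hat\beta$, all $\tau,t\ge0$ and all $0<\theta<1$.
\end{lemma}

\begin{proof}
Let $D=|\hat\beta\one_{\{|\hat\beta|\ge\tau\}}-\beta|$, $\xi=\hat\beta-\beta$ and $r=(|\xi|-\theta\tau)_+$, so that $|\xi|\le\theta\tau+r$. Thresholding moves $\hat\beta$ by at most $\tau$. Hence $D\le\tau+|\xi|\le(1+\theta)\tau+r$, and $(1-\theta)D\le\tau+r$.

We also have $(1-\theta)D\le|\beta|+r$. Indeed, if $|\hat\beta|<\tau$ then $D=|\beta|$. Otherwise $D=|\xi|$ and $\tau\le|\beta|+D$, so $D\le\theta(|\beta|+D)+r$. Therefore
\[
(1-\theta)D\le\min(|\beta|,\tau)+(|\xi|-\theta\tau)_+ .
\]
When $\tau$ is replaced by $t$, the two terms on the right move in opposite directions, each by at most $|\tau-t|$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $Z_1,\dots,Z_n$ be independent real random variables with $|Z_m|\le b$. Put $\hat\beta=\sum Z_m$, $\hat V=\sum Z_m^2$, $\beta=\EE\hat\beta$ and $V=\EE\hat V$. Let $0<y<x$ and $\theta=\sqrt{y/x}$, and let $\tau$ be a random variable with $0\le\tau-\sqrt{2x\hat V}\le3xb$. Then
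\[
(1-\theta)\,\bigl\|\hat\beta\one_{\{|\hat\beta|\ge\tau\}}-\beta\bigr\|_2\le\min\bigl(|\beta|,\sqrt{2xV}\bigr)+\sqrt{Ve^{-y}/y}+(5x+2)\,b .
\]
\end{lemma}

\begin{proof}
If $V=0$, the left side vanishes. Otherwise we apply \eqref{eq:key} with $t=\sqrt{2xV}$ and bound the norms of its last two terms.

\emph{The threshold.} Since $|\sqrt{\hat V}-\sqrt V|\le|\hat V-V|/\sqrt V$ and $\Var(\hat V)\le\sum\EE Z_m^4\le b^2V$, we have $\|\sqrt{\hat V}-\sqrt V\|_2\le b$. Thus
\begin{equation}\label{eq:tau}
\|\tau-t\|_2\le(\sqrt{2x}+3x)\,b .
\end{equation}

\emph{The noise.} Put $\xi=\hat\beta-\beta$, $a=\sqrt{V/(2y)}$ and $\lambda=1/(a+b)$. Then $\theta t=2ay$ and $1-\lambda b=\lambda a>0$. Bounding the exponential series by a geometric one gives
\[
e^{\pm\lambda Z_m}\le1\pm\lambda Z_m+\frac{\lambda^2Z_m^2}{2(1-\lambda b)}=1\pm\lambda Z_m+\frac{\lambda Z_m^2}{2a}.
\]
Take expectations, use $1+u\le e^u$ and multiply over $m$. This yields $\EE e^{\pm\lambda\xi}\le e^{\lambda V/(2a)}=e^{\lambda ay}$. As $u_+^2\le e^u$ for all real $u$,
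\[
\EE\bigl(|\xi|-2ay-by\bigr)_+^2\le\lambda^{-2}\,\EE e^{\lambda(|\xi|-2ay-by)}\le2\lambda^{-2}e^{-\lambda(a+b)y}=2(a+b)^2e^{-y}.
\]
Consequently
\begin{equation}\label{eq:noise}
\bigl\|(|\xi|-\theta t)_+\bigr\|_2\le by+\sqrt2\,(a+b)e^{-y/2}\le\sqrt{Ve^{-y}/y}+(x+\sqrt2)\,b .
\end{equation}
Add \eqref{eq:tau} and \eqref{eq:noise}, and use $\sqrt{2x}\le x+1/2$.
\end{proof}

\subsection{Proof of Theorems \ref{th:direct} and \ref{th:dec}}\label{app:oracle}

It suffices to prove Theorem~\ref{th:dec}. Here $C$ denotes constants depending only on $\eta$, $\nu$ and $C_{\min}$.

At most $2^{j+2}$ frequencies occur at level $j$, and each satisfies $|h_\ell|^{-2}\le C2^{2j\nu}$. By Parseval's identity, $\|\tilde\psi_{j,k}\|^2=\sum_\ell|\psi^{j,k}_\ell/h_\ell|^2\le C2^{2j\nu}$. The Cauchy--Schwarz inequality and the periodicity of $\tilde\psi_{j,k}$ then give, respectively,
\begin{equation}\label{eq:size}
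\eta_j^2\le C2^{j(2\nu+1)},\qquad
nV_{j,k}=\EE\int_0^1\tilde\psi_{j,k}(u+\epsilon_1)^2f(u)\,du\le C\|f\|_\infty2^{2j\nu}.
\end{equation}

Apply Lemma~\ref{lem:one} with $Z_m=\tilde\psi_{j,k}(Y_m)/n$, $b=\eta_j/n$, $x=\delta L$ and $y=\delta_0L$. With $w=(2x\hat V_{j,k})^{1/2}$, definition \eqref{eq:thr} reads
\[
\tau_{j,k}=\sqrt{w^2+2wxb+2\kappa x^2b^2}+xb/3 .
\]
Since $1\le\sqrt{2\kappa}\le8/3$, this lies between $w$ and $w+3xb$, as the lemma requires. Squaring its conclusion and using $L>1$, we get
\[
\frac{(1-\theta)^2}{3}\,\EE\bigl(\hat\beta_{j,k}\one_{\{|\hat\beta_{j,k}|\ge\tau_{j,k}\}}-\beta_{j,k}\bigr)^2
\le\min\bigl(\beta_{j,k}^2,2\delta LV_{j,k}\bigr)+\frac{V_{j,k}}{\delta_0n^{\delta_0}}+(5\delta+2)^2\frac{L^2\eta_j^2}{n^2}.
\]
These three terms produce the three terms of $\Gamma_{n,2}$. For the first, $V_{j,k}=\sigma^2_{j,k}+\beta_{j,k}^2/n$ gives
\[
\min\bigl(\beta_{j,k}^2,2\delta LV_{j,k}\bigr)\le2\max(\delta,1)\Bigl(\min\bigl(\beta_{j,k}^2,L\sigma_{j,k}^2\bigr)+\frac Ln\beta_{j,k}^2\Bigr).
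\]
For the other two, there are fewer than $2^{j_1+1}$ pairs $(j,k)$ with $j_0\le j\le j_1$. Moreover $2^{j_1}\le2n^{\eta/(\nu+1)}L^\alpha$ and $\delta_0=\eta(2\nu+1)/(\nu+1)$. Summing \eqref{eq:size} over these pairs gives
\[
\sum_{j,k}\frac{V_{j,k}}{n^{\delta_0}}\le C\|f\|_\infty\frac{2^{j_1(2\nu+1)}}{n^{1+\delta_0}}\le C\|f\|_\infty\frac{L^{\alpha(2\nu+1)}}{n},
\qquad
\sum_{j,k}\frac{\eta_j^2}{n^2}\le C\frac{2^{j_1(2\nu+2)}}{n^2}\le C\frac{L^{2\alpha+2\alpha\nu}}{n^{2(1-\eta)}} .
\]
By orthonormality, $\EE\|\hat f_n-f\|^2$ is the sum of the risks of the thresholded coefficients and of the first and last sums in $R_n(f)$. The theorem follows. \qed

\subsection{Proof of Theorem \ref{th:rates}}

Constants may now depend on all the fixed parameters, but not on $n$ or $f$. The upper bounds follow from the usual level-by-level computation.

\emph{Upper bounds.} As $p\le2$, we have $\sum_k\beta_{j,k}^2\le a_j^22^{-2js^*}$. The function $\sum_k\beta_{j,k}\psi_{j,k}$ has at most $2^{j+2}$ frequencies, so its supremum norm is at most $2^{1+j/2}a_j2^{-js^*}$. Summing over $j$,
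\begin{equation}\label{eq:sup}
\|f-1\|_\infty\le C\sup_ja_j .
\end{equation}
Hence $\Gamma_{n,2}=O(L^2/n)$ uniformly over the ball. The argument for \eqref{eq:size} also gives $\sum_k\Var(\hat c_{j_0,k})=O(L^{2\nu+1}/n)$. Both terms are negligible, because the claimed exponent of $\rho$ is less than $1$ in each case ($\gamma\ge0$ forces $\nu>0$). The last sum in $R_n(f)$ is $O(n^{-s^*/(\nu+1)})$. It is negligible too: $s^*/(\nu+1)>s^*/(s^*+\nu)$, and the latter exceeds $2s/(2s+2\nu+1)$ when $\gamma<0$.

By \eqref{eq:size}, it remains to bound $\sum_{j\le j_1}r_j$, where $r_j=\sum_k\min(\beta_{j,k}^2,\rho2^{2j\nu})$. Since $\min(u^2,v^2)\le|u|^p|v|^{2-p}$,
\[
r_j\le\min\bigl\{\rho2^{j(2\nu+1)},\ a_j^p\rho^{1-p/2}2^{j\gamma},\ a_j^22^{-2js^*}\bigr\}.
\]
Note that $\gamma=2\nu+1-p(s+\nu+1/2)=(2-p)(s^*+\nu)-2s^*$. If $\gamma<0$, use the first bound for $2^j\le\rho^{-1/(2s+2\nu+1)}$ and the second for larger $j$. If $\gamma>0$, use the second bound for $2^j\le\rho^{-1/(2s^*+2\nu)}$ and the third for larger $j$. As $a_j\le A$, each case gives two geometric sums. Both are of the order of their term at the cut, which is the claimed rate. If $\gamma=0$, then $1-p/2=s^*/(s^*+\nu)$, and we use the second bound together with $\sum_{j\le j_1}a_j^p\le A^p(j_1+1)^{(1-p/q)_+}$.

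\emph{Exactness when $\gamma=0$ and $q>p$.} Here $p(s^*+\nu)=2\nu$. Fix $p/(4\nu+2)<u<v<p/(4\nu)$, so that $v<1/(2\nu+2)$. Let
\[
J=\{j:n^u\le2^j\le n^v\},\qquad m_j=\bigl\lfloor\rho^{-p/2}L^{-p/q}2^{-2j\nu}\bigr\rfloor .
\]
For large $n$ we have $J\subset[j_0,j_1]$, $\#J\asymp L$, and $1\le m_j\le2^j$ for $j\in J$. For a small fixed $c>0$, put
\[
f=1+c\sqrt\rho\,\sum_{j\in J}2^{j\nu}\sum_{k<m_j}\psi_{j,k}.
\]
Then $a_j\le cL^{-1/q}$ for $j\in J$, and $a_j=0$ otherwise. By \eqref{eq:sup}, if $c$ is small then $1/2\le f\le3/2$ and $f\in D^s_{p,q}(A)$. The formula for $V_{j,k}$ in \eqref{eq:size} and the two-sided bound on $|h_\ell|$ give $V_{j,k}\asymp2^{2j\nu}/n$. Thus $t=(2\delta LV_{j,k})^{1/2}\asymp\sqrt\rho\,2^{j\nu}$, with constants independent of $c$.

A coefficient is kept only if $|\hat\beta_{j,k}|+|\tau_{j,k}-t|\ge t$. By Markov's inequality, \eqref{eq:tau} and \eqref{eq:size}, for $j\in J$,
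\[
\PP\bigl(|\hat\beta_{j,k}|\ge\tau_{j,k}\bigr)\le\frac{|\beta_{j,k}|+\sqrt{V_{j,k}}+\|\tau_{j,k}-t\|_2}{t}\le C\Bigl(c+L^{-1/2}+\sqrt{L2^j/n}\Bigr)\le\frac12
\]
when $c$ is small and $n$ is large. Therefore
\[
\EE\|\hat f_n-f\|^2\ge\frac{c^2}2\sum_{j\in J}m_j\,\rho\,2^{2j\nu}\asymp\rho^{1-p/2}L^{1-p/q},
\]
which is the claimed order. \qed

\end{document}
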